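\documentclass[10pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\title{Spectrum Estimation through Randomly Ordered Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barthelmé, Castell, Gaudillière, Mélot, Quattropani and Tremblay used a coupled process of random spanning forests to estimate rational moments of a Laplacian spectrum at a cost almost linear in the number of nodes. We give a short proof of their main theorem that uses no forests. The nodes are ordered at random, and an independent walk runs from each node until it is killed or reaches an earlier one. The resulting estimator is unbiased and satisfies the same variance bound. Its cost bound is also the same, except that the mean degree replaces the maximal degree in the logarithmic term.
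\end{abstract}

\section{Introduction}

When a graph is too large for its Laplacian $L$ to be diagonalised, the distribution of the eigenvalues can still be approached through Monte Carlo estimates of its moments. Barthelmé, Castell, Gaudillière, Mélot, Quattropani and Tremblay \cite{main, conf} work with rational moments, the normalised traces of the powers of $K_q = q(q\Id - L)^{-1}$. Their main result, \cite[Theorem~1]{main}, estimates these moments without bias, for many values of $q$ at once. On an unweighted graph, the sampling cost depends on the degrees only through a logarithm.

Their estimator composes the root maps of independent Kirchhoff forests and counts fixed points. Its analysis rests on Wilson's algorithm and on the fact, proved by popping cycles in stacks, that the output does not depend on the exploration order \cite{Wi}. Several values of $q$ are handled by the coupled forests of Avena and Gaudillière \cite{AG}. To bound the cost, one describes this coupling as a Markov process whose trees freeze and wake up, computes the wake-up rates, and schedules the updates so that few old arrows are read again. We know of no other proof of the theorem. Related work on the roots of these forests \cite{Mo} and on estimating the diagonal of $K_q$ \cite{SZ} also starts from Wilson's algorithm.

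The obvious elementary alternative is to count independent walks that end where they started, as is done in \cite{CKSV} for polynomial moments. This gives the right mean and variance bound but not the right cost: on an unweighted graph with $m$ edges, it takes $2m/q$ steps on average. We show that one modification is enough. Order the nodes at random, and let a walk that reaches a node earlier than its starting point stop there and copy the answer of that node. All the walks remain independent, so there are no loops to erase, no exploration orders to compare and no trees to update. The whole analysis is in Section~\ref{proofs}. Its tools are the Markov property and Jensen's inequality.

Several ideas are borrowed. From \cite{main, conf} we take the count of fixed points of composed random maps. From \cite{main} we also take the remark that paths with different ends must avoid each other, and the use of the largest weight at each node together with the double stochasticity of $K_q$. Coupling all values of $q$ through uniform marks comes from \cite{AG}. Stopping at an already processed node and reusing its value is the ``home'' rule of Qian and Sapatnekar's stochastic linear solver \cite{QS}. That a random order cuts a search down to a harmonic sum is classical, see Knuth \cite{Kn} and Cohen \cite{Co}. Our contribution is to show that these stopped walks can replace the forests, and in particular to prove the cost bound of Theorem~\ref{cost}.

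\subsection{Results}

We keep the notation of \cite{main}. The graph has a set $\X$ of $n$ nodes, $m$ edges, and weights $w(x,y) = w(y,x) \geq 0$ with $w(x,x) = 0$. Set
$$
w(x) = \sum_y w(x,y), \qquad b(x) = \max_y w(x,y),
$$
and
$$
\beta = \frac1n \sum_x b(x), \qquad \bar\lambda = \frac1n \sum_x w(x), \qquad \alpha = \max_x w(x).
$$
Thus $\beta \leq \bar\lambda \leq \alpha$, and $\beta \leq 1$ for unweighted graphs. The Laplacian has entries $L(x,y) = w(x,y)$ for $x \neq y$ and $L(x,x) = -w(x)$. The eigenvalues $\lambda_0, \dots, \lambda_{n-1}$ of $-L$ are non-negative and have mean $\bar\lambda$. The moments to be estimated are
$$
m_k(q) = \frac1n \sum_{j<n} \left(\frac{q}{q+\lambda_j}\right)^k = \frac1n \Tr\bigl(K_q^k\bigr),
\qquad q > 0, \quad k \geq 1.
$$

As in \cite{main}, a cost is an expected number of elementary operations, a uniform draw counting as one. The only outside result we need is the one used there for preprocessing, the alias method \cite{Wa, Vo}: after $O(d)$ operations, a given law on $d$ points can be sampled in time $O(1)$. Applied at every node, for a total of $O(m)$, it lets us draw a neighbour $y$ of $x$ with probability $w(x,y)/w(x)$ in constant time.

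Theorems~\ref{moments} and~\ref{cost} below give the following.

\begin{thm}\label{mainthm}
Let $l \geq 1$ and $q_1 \geq \dots \geq q_r \geq q_{\min} > 0$. After a preprocessing of cost $O(m)$, one can compute estimators $\hat m_k(q)$, for all $k \leq l$ and $q \in \{q_1, \dots, q_r\}$, at total cost
$$
O\left( n l \left( \frac{\beta}{q_{\min}} + \ln\Bigl(1 + \frac{\bar\lambda}{q_{\min}}\Bigr) + r \right) \right),
$$
with an absolute implied constant, such that
\begin{equation}\label{meanvar}
\E\bigl[\hat m_k(q)\bigr] = m_k(q), \qquad \Var\bigl(\hat m_k(q)\bigr) \leq \frac{m_k(q)}{n}.
\end{equation}
In particular, the pointwise relative error satisfies
\begin{equation}\label{relative}
\frac{\sqrt{\Var(\hat m_k(q))}}{m_k(q)}
\leq \frac{1}{\sqrt{n\, m_k(q)}}
\leq \frac{(1 + \bar\lambda/q)^{k/2}}{\sqrt n}.
\end{equation}
\end{thm}

This contains \cite[Theorem~1]{main}.\footnote{We mean its strong form, with $\beta/q_{\min}$. An earlier version of \cite{main} has the larger term $\bar\lambda/q_{\min}$. The values of $q$ are listed in decreasing order, which is also how the coupled forests visit them.} The logarithmic term proved there is $\ln(1 + \alpha/q_{\min})$, which is at least ours. The relative error $O(1/\sqrt n)$ stated there is exactly \eqref{relative}, see \cite[Section~2.2]{main}. Our estimator is a different one, and we make no claim about Kirchhoff forests themselves.

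\subsection{Outline of the paper}

Section~\ref{estimates} defines the estimator and states its mean and variance (Theorem~\ref{moments}). Section~\ref{sampling} gives the algorithm, states the bound on its number of steps (Theorem~\ref{cost}) and deduces Theorem~\ref{mainthm}. Section~\ref{proofs} proves Theorems~\ref{moments} and~\ref{cost}.

\section{Monte Carlo estimates using stopped walks}\label{estimates}

\subsection{Stopped walks}

A \textbf{marked walk} is a Markov chain $(X_i)_{i \geq 0}$ with transition probabilities $w(x,y)/w(x)$, together with an independent sequence $(U_i)_{i \geq 0}$ of independent uniform marks in $[0,1]$. At an isolated node the chain stays put. For $q > 0$, the walk is killed at the almost surely finite time
$$
T_q = \min\left\{ i \geq 0 : U_i \leq \frac{q}{q + w(X_i)} \right\}.
$$
Conditioning on the first step shows that $H(x,u) = \PP_x(X_{T_q} = u)$ satisfies
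$$
(q + w(x))\, H(x,u) = q\, \mathbf 1_{\{x = u\}} + \sum_z w(x,z) H(z,u).
$$
This reads $(q\Id - L)H = q\Id$, so that
\begin{equation}\label{endpoint}
\PP_x(X_{T_q} = u) = K_q(x,u).
\end{equation}

Let $\prec$ be a total order on $\X$. From each node $x$ start an independent marked walk, and use it to define
$$
\tau = \inf\{ i \geq 0 : X_i \prec X_0 \}, \qquad Y_q(x) = X_{\tau \wedge T_q}.
$$
Going through the nodes in increasing order, define a random map $\rho_q : \X \to \X$ by
\begin{equation}\label{rho}
\rho_q(x) =
\begin{cases}
\rho_q(Y_q(x)) & \text{if } Y_q(x) \prec x, \\
Y_q(x) & \text{otherwise.}
\end{cases}
\end{equation}
This map takes the place of the root map of a Kirchhoff forest.

\subsection{Replicas}

Keeping the same order, repeat the construction with $l$ independent families of $n$ walks. This gives replicas $Y_{j,q}$ and $\rho_{j,q}$ for $0 \leq j < l$. For $1 \leq k \leq l$, set
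$$
R^k_q = \rho_{k-1,q} \circ \dots \circ \rho_{0,q},
\qquad \xi^k_q = \{ x \in \X : R^k_q(x) = x \},
\qquad \hat m_k(q) = \frac{|\xi^k_q|}{n}.
$$

\begin{thm}\label{moments}
For every fixed order $\prec$, all $q > 0$, $k \leq l$ and $x \neq y$,
$$
\PP\bigl(x \in \xi^k_q\bigr) = K_q^k(x,x),
\qquad
\PP\bigl(x, y \in \xi^k_q\bigr) \leq K_q^k(x,x)\, K_q^k(y,y).
$$
\end{thm}

The right-hand sides do not involve the order, so both relations still hold when $\prec$ is random and independent of the walks. Hence $|\xi^k_q|$ has mean $\Tr(K_q^k)$. It is a sum of indicators with non-positive covariances, so its variance is at most its mean. This is \eqref{meanvar}. The convexity of $\lambda \mapsto (1 + \lambda/q)^{-k}$ gives $m_k(q) \geq (1 + \bar\lambda/q)^{-k}$, and \eqref{relative} follows.

\section{Sampling stopped walks}\label{sampling}

\subsection{The algorithm}

Draw $\prec$ uniformly at random, independently of the walks, by a shuffle of cost $O(n)$. For each of the $nl$ walks, store only its current position and mark, beginning with $(X_0, U_0)$. Then, for $q = q_1, \dots, q_r$ in turn:
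\begin{itemize}
\item[i)] advance each walk as long as its position $z$ does not precede its starting node and its mark exceeds $q/(q + w(z))$, drawing a new mark only after a step;
\item[ii)] compute the $l$ maps $\rho_{j,q}$ from the current positions by \eqref{rho};
\item[iii)] compose these maps one after the other and count the fixed points of each $R^k_q$.
\end{itemize}
When $q$ decreases, $T_q$ can only increase and $\tau$ does not change. So i) brings each walk exactly to time $\tau \wedge T_q$, and no step is ever undone or repeated.

\subsection{Sampling costs}

Let $S_q$ be the sum of the times $\tau \wedge T_q$ over the $n$ walks of one replica.

\begin{thm}\label{cost}
If the order $\prec$ is uniformly random, then for all $q > 0$,
$$
\E[S_q] \leq n \left( 1 + \frac{\beta}{q} + \ln\Bigl(1 + \frac{\bar\lambda}{q}\Bigr) \right).
$$
\end{thm}

With $\alpha$ in place of $\bar\lambda$, the right-hand side is the sum of the two bounds of \cite[Theorem~3]{main}, on sampled arrows and on arrows read again.

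Over the whole run, the walks make at most $l\, \E[S_{q_{\min}}]$ steps on average, each of cost $O(1)$. All other work in i)--iii) costs $O(nl)$ for each value of $q$. The total is $O(l\, \E[S_{q_{\min}}] + nlr)$, which completes the deduction of Theorem~\ref{mainthm}.

\section{Proofs of Theorems~\ref{moments} and~\ref{cost}}\label{proofs}

We fix $q$ and drop it from the subscripts.

\subsection{Proof of Theorem~\ref{moments}}

We first show, by induction along $\prec$, that $\rho(x)$ has law $K(x,\cdot)$. By \eqref{endpoint}, this is the law of the endpoint $X_T$ of the walk started at $x$. If $T < \tau$, then $\rho(x) = X_T$. Otherwise, one of the events $\{\tau \leq T,\ X_\tau = z\}$ with $z \prec x$ occurs, and we condition on it.
\begin{itemize}
\item The event is determined by $X_0, \dots, X_\tau$ and $U_0, \dots, U_{\tau-1}$. By the strong Markov property and \eqref{endpoint}, $X_T$ has conditional law $K(z,\cdot)$.
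\item On this event $\rho(x) = \rho(z)$. Now $\rho(z)$ depends only on walks started at nodes preceding $x$, so it is independent of the event. By induction, $\rho(x)$ also has conditional law $K(z,\cdot)$.
\end{itemize}
Thus $\rho(x)$ and $X_T$ have the same law. As the replicas are independent, $\PP(R^k(x) = u) = K^k(x,u)$, and taking $u = x$ gives the first claim.

For the second claim, draw one arrow out of each site $(j,z)$, with $0 \leq j < k$ and $z \in \X$. It points to $(j, Y_j(z))$ if $Y_j(z) \prec z$, and to $(j+1, Y_j(z))$ otherwise. Each site uses its own walk, so these arrows are independent. By \eqref{rho}, following them from $(0,x)$ leads to $(k, R^k(x))$ without visiting any site twice.

Let $\Gamma_x$ be the set of self-avoiding sequences of sites from $(0,x)$ to $(k,x)$, and let $E_\gamma$ be the event that every step of $\gamma$ is an arrow. Then $\{x \in \xi^k\}$ is the disjoint union of the $E_\gamma$, $\gamma \in \Gamma_x$. Take $\gamma \in \Gamma_x$ and $\gamma' \in \Gamma_y$. If they have no common site, $E_\gamma$ and $E_{\gamma'}$ are independent. If they have one, these events are incompatible, because the arrows from that site cannot lead both to $(k,x)$ and to $(k,y)$. Therefore
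$$
\PP\bigl(x, y \in \xi^k\bigr)
= \sum_{\gamma \in \Gamma_x} \sum_{\gamma' \in \Gamma_y} \PP(E_\gamma \cap E_{\gamma'})
\leq \sum_{\gamma \in \Gamma_x} \PP(E_\gamma) \sum_{\gamma' \in \Gamma_y} \PP(E_{\gamma'})
= K^k(x,x)\, K^k(y,y).
$$
\qed

\subsection{Proof of Theorem~\ref{cost}}

Consider a single marked walk, independent of the order, with $X_0$ uniform on $\X$. Then $\E[S] = n\, \E[\tau \wedge T]$. The matrix $K$ is symmetric, and stochastic by \eqref{endpoint}, so $X_T$ is uniform too.

Let $A_i = \{X_0, \dots, X_i\}$ be the set of nodes visited by time $i$. We have $\tau > i$ exactly when $X_0$ is the least element of $A_i$. Given the marked walk, this has probability $1/|A_i|$. Hence
\begin{equation}\label{range}
\E[\tau \wedge T] = \E\left[ \sum_{i < T} \frac{1}{|A_i|} \right].
\end{equation}
Call a step $i < T$ \emph{old} if $X_{i+1} \in A_i$, and \emph{new} otherwise. We bound the two contributions separately.

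Write $\PP^{(i)}$ for the probability given $X_0, \dots, X_i$ and $U_0, \dots, U_{i-1}$. A walk that is still alive at $z$ steps to $y$ with probability $w(z,y)/(q + w(z))$ and is killed with probability $q/(q + w(z))$. So, for every node $y$,
\begin{equation}\label{compare}
\PP^{(i)}(T > i,\ X_{i+1} = y) = \frac{w(X_i, y)}{q}\, \PP^{(i)}(T = i),
\end{equation}
both sides being zero if $T < i$.

\medskip\noindent\textbf{Old steps.} Averaging \eqref{compare} over $y \in A_i$ gives
$$
\frac{1}{|A_i|}\, \PP^{(i)}(T > i,\ X_{i+1} \in A_i) \leq \frac{b(X_i)}{q}\, \PP^{(i)}(T = i).
$$
Take expectations and sum over $i$. The old steps contribute at most $\E[b(X_T)]/q = \beta/q$ to \eqref{range}.

\medskip\noindent\textbf{New steps.} Summing \eqref{compare} over all $y$ and $i$ gives, in the same way, $\E[T] = \E[w(X_T)]/q = \bar\lambda/q$. There are at most $T$ new steps, and $|A_i| = j$ at the $j$-th of them. By Jensen's inequality, they contribute at most
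$$
\E\left[ \sum_{j=1}^{T} \frac1j \right]
\leq 1 + \E\bigl[\ln(1 + T)\bigr]
\leq 1 + \ln\Bigl(1 + \frac{\bar\lambda}{q}\Bigr).
$$
Adding the two contributions proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{AG}
L.~Avena and A.~Gaudillière.
Two applications of random spanning forests.
\emph{J. Theoret. Probab.} 31 (2018), 1975--2004.

\bibitem{main}
S.~Barthelmé, F.~Castell, A.~Gaudillière, C.~Mélot, M.~Quattropani and N.~Tremblay.
Spectrum estimation through Kirchhoff random forests.
arXiv:2507.19164, 2025.

\bibitem{conf}
S.~Barthelmé, F.~Castell, A.~Gaudillière, C.~Mélot, M.~Quattropani and N.~Tremblay.
Estimating a graph's spectrum via random Kirchhoff forests.
arXiv:2503.24236, 2025.

\bibitem{Co}
E.~Cohen.
Size-estimation framework with applications to transitive closure and reachability.
\emph{J. Comput. System Sci.} 55 (1997), 441--453.

\bibitem{CKSV}
D.~Cohen-Steiner, W.~Kong, C.~Sohler and G.~Valiant.
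Approximating the spectrum of a graph.
\emph{Proc. KDD}, 2018. arXiv:1712.01725.

\bibitem{Kn}
D.~E.~Knuth.
Mathematical analysis of algorithms.
\emph{Information Processing 71}, North-Holland, 1972, 19--27.

\bibitem{Mo}
N.~A.~Moumeni.
Punctured Wilson--evolving sets and root identities for massive Kirchhoff forests.
arXiv:2607.13210, 2026.

\bibitem{QS}
H.~Qian and S.~S.~Sapatnekar.
Stochastic preconditioning for diagonally dominant matrices.
\emph{SIAM J. Sci. Comput.} 30 (2008), 1178--1204.
See Section~2.2.1 of the preprint arXiv:math/0609672.

\bibitem{SZ}
H.~Sun and Z.~Zhang.
Efficient computation for diagonal of forest matrix via variance-reduced forest sampling.
arXiv:2606.26599.

\bibitem{Vo}
M.~D.~Vose.
A linear algorithm for generating random numbers with a given distribution.
\emph{IEEE Trans. Software Eng.} 17 (1991), 972--975.

\bibitem{Wa}
A.~J.~Walker.
An efficient method for generating discrete random variables with general distributions.
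\emph{ACM Trans. Math. Software} 3 (1977), 253--256.

\bibitem{Wi}
D.~B.~Wilson.
Generating random spanning trees more quickly than the cover time.
\emph{Proc. STOC}, 1996, 296--303.

\end{thebibliography}

\end{document}
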